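# A square-root law for majority choice in vector discrete problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a vector discrete problem with $n$ criteria taking values in $\{1,\dots,K\}$, where $K\ge4$. We prove that it has at most $K^{n/2}$ majority efficient vector estimates. The bound is attained for every even $n$, and for odd $n$ we determine the maximum within a factor of two. A deterministic algorithm finds all these estimates by minimizing $O(K^{\lfloor n/2\rfloor}n^3\log^2K)$ linear convolutions of monotonically transformed criteria. Any method that accesses the problem only through scalar minimizations needs $\Omega(K^{\lfloor n/2\rfloor})$ of them in the worst case.

## 1 Introduction

A vector problem is usually passed to a scalar solver as a linear convolution of its criteria. In discrete problems such convolutions can miss efficient solutions, and a known remedy is to transform the criteria first [1,2]. Emelichev and Pashkevich [3] carried this approach over to majority choice. They showed that every majority efficient solution (in voting terms, every weak Condorcet winner) minimizes a linear convolution of suitable powers or exponentials of the criteria.

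That result does not yet give a method. Its weights are computed from the solution being sought, and the same convolutions also produce solutions that are not majority efficient. So what does it cost to find the majority efficient set by scalar optimization when none of its elements is known?

We answer this for $n$ criteria with values in $\{1,\dots,K\}$, $K\ge4$, identifying solutions that have the same vector of values. The Pareto set can contain at least $K^{n-1}/n$ of the $K^n$ possible vectors. For majority choice, both the size and the cost are governed by the square root of $K^n$.

- For even $n$, the largest number of majority efficient solutions is exactly $K^{n/2}$. When $K\ge5$, the extremal set is unique up to the order of the criteria. For odd $n$, the maximum lies between $K^{(n-1)/2}$ and twice that number (Theorems 1 and 2).
- All these solutions can be found with $O(K^{\lfloor n/2\rfloor}n^3\log^2K)$ linear convolutions of monotonically transformed criteria. The remaining work takes time $K^{\lfloor n/2\rfloor}\operatorname{poly}(n,\log K)$ and polynomial space (Theorem 3). For fixed $n$, convolutions of the exponentials $(n+1)^{y_i}$ achieve the same order of calls (Corollary 1).
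- The number of calls is optimal up to a factor $O(n^3\log^2K)$, even among randomized methods with arbitrary scalar objectives. For $n\ge6$, merely deciding whether a majority efficient solution exists takes $\Omega((K-1)^{\lfloor n/2\rfloor-1}/n)$ calls (Theorem 4).

The closest bounds on the size come from coding theory. Two majority efficient vectors have even Hamming distance, so Delsarte's inequality [4] bounds their number by $\sum_{j\le n/2}\binom nj(K-1)^j$. This has the right order for fixed $n$, but loses a factor exponential in $n$. The four-words inequality of Ahlswede, Cai and Zhang [5] gives $\lfloor K^2/4\rfloor^{n/2}$, which agrees with our bound only at $K=4$. Lemma 1 below uses their four-term identity. The gain comes from applying it along two opposite orders of the coordinates at the same point. Related square-root phenomena are known for even intersections [6] and divisible linear codes [7].

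On the algorithmic side, polynomial methods are known for special feasible sets, notably under matroid constraints [8,9]. Existence is NP-hard for matchings with ties [10] and $\Sigma_2^p$-complete for additively separable hedonic games [11]. Strict winners, which are unique, have been studied separately [12,13]. Our algorithm assumes nothing about the feasible set. It borrows the relaxation to lotteries [14,15] and the multiplicative weights method for games [16]. Its counting by branching probabilities is in the spirit of [17].

## 2 Basic concepts

Write $N_k=\{1,\dots,k\}$. Throughout, $n\ge2$, $K\ge4$ and $G=N_K^n$. A vector discrete problem is given by a nonempty set $Y\subseteq G$ of vector estimates, and all criteria are minimized. Put

$$m(x,y)=\sum_{i=1}^n\operatorname{sign}(x_i-y_i).$$

A vector $z$ *beats* $y$ if $m(y,z)>0$. The majority efficient set is

$$M^n(Y)=\{y\in Y:\ m(y,z)\le0\ \text{ for all } z\in Y\}.$$

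Only the order of the values matters here. Hence the model covers every problem in which each criterion takes values from a known list of at most $K$ numbers.

Call $S\subseteq G$ *tied* if $m(x,y)=0$ for all $x,y\in S$. Since $m(x,y)=-m(y,x)$, the set $M^n(Y)$ is tied. Conversely, $M^n(S)=S$ for a tied set $S$. Thus the maximum of $|M^n(Y)|$, denoted by $a(n,K)$, is the largest size of a tied set. An example is

$$D=\{y\in G:\ y_{2j-1}+y_{2j}=K+1\ \text{ for } 1\le j\le n/2\},$$

with the additional condition $y_n=1$ when $n$ is odd. It has $K^{\lfloor n/2\rfloor}$ elements.

An algorithm knows $n$ and $K$, and learns about $Y$ only by calling a scalar solver. A *monotone convolution* is a problem

$$\sum_{i=1}^nf_i(y_i)\to\min_{y\in Y}$$

with nondecreasing functions $f_i$, which absorb the weights of the criteria. The solver returns one minimizer and may break ties by any fixed rule. Our functions $f_i$ will be step functions, given by their lists of steps.

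## 3 Number of majority efficient solutions

**Lemma 1.** *Let $S$ be tied, and let $N_n\setminus\{i\}=A\cup B$. Suppose that $x,x'\in S$ agree on $A$, that $y,y'\in S$ agree on $B$, and that $x_i=y_i$. If $x'_i\ne x_i$ and $y'_i\ne y_i$, then $x'_i=y'_i$.*

**Proof.** We have

$$m(x,y)-m(x,y')-m(x',y)+m(x',y')=0.$$

Each coordinate in $A\cup B$ contributes zero to the left side. Coordinate $i$ contributes

$$-\operatorname{sign}(x_i-y'_i)-\operatorname{sign}(x'_i-y_i)+\operatorname{sign}(x'_i-y'_i).$$

The first two terms are $\pm1$, so this number is odd unless $x'_i=y'_i$. ∎

**Theorem 1.** *Let $K\ge4$. If $n$ is even, then $a(n,K)=K^{n/2}$. If $n$ is odd, then*

$$K^{(n-1)/2}\le a(n,K)\le2K^{(n-1)/2},$$

*and the left inequality is an equality when $K\ge n(n-1)$.*

**Proof.** The set $D$ gives the lower bounds. Let $S$ be a nonempty tied set. For $x\in S$ put

$$U_i(x)=\{y_i:\ y\in S,\ y_j=x_j\text{ for all }j<i\},$$
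$$V_i(x)=\{y_i:\ y\in S,\ y_j=x_j\text{ for all }j>i\},$$
$$P(x)=\prod_i|U_i(x)|,\qquad P'(x)=\prod_i|V_i(x)|.$$

Generate a point of $S$ by choosing its coordinates in the order $1,\dots,n$, each uniformly among the values still possible. The point $x$ appears with probability $1/P(x)$. With the reverse order, it appears with probability $1/P'(x)$. Hence

$$\sum_{x\in S}\left(\frac1{P(x)}+\frac1{P'(x)}\right)=2.\tag{1}$$

Apply Lemma 1 with $y=x$. It shows that every element of $U_i(x)\setminus\{x_i\}$ equals every element of $V_i(x)\setminus\{x_i\}$. So each coordinate satisfies one of the conditions

$$|V_i(x)|=1,\qquad |U_i(x)|=1,\qquad |U_i(x)|=|V_i(x)|=2.\tag{2}$$

In each case $|U_i(x)||V_i(x)|\le K$, so $P(x)P'(x)\le K^n$. By the inequality of the means, every summand in (1) is at least $2K^{-n/2}$. Therefore $|S|\le K^{n/2}$.

Now let $n$ be odd and fix $x\in S$. Assign each coordinate to one condition in (2) that it satisfies, and let $r,s,c$ be the three resulting counts. Then

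$$P(x)\le K^r2^c,\qquad P'(x)\le K^s2^c,\qquad r+s+c=n.$$

If $c$ is odd, then $P(x)P'(x)\le K^{n-c}4^c\le4K^{n-1}$. If $c$ is even, then $\min(r,s)\le(n-c-1)/2$, and one of $P(x),P'(x)$ is at most $K^{(n-1)/2}$. In either case the summand in (1) is at least $K^{-(n-1)/2}$. Thus $|S|\le2K^{(n-1)/2}$.

Finally, let $K\ge n(n-1)$. We use induction on odd $n$, starting from the fact that a tied set in dimension one is a single point. If some coordinate is constant on $S$, delete it and use the even case.

Otherwise fix $x\in S$, and for each $i$ choose $x^{(i)}\in S$ with $x^{(i)}_i\ne x_i$. Tied vectors differ in an even number of coordinates, so any two points of $S$ agree somewhere. Hence each $y\in S$ agrees with $x$ in some coordinate $i$, and with $x^{(i)}$ in some coordinate $j\ne i$. This covers $S$ by $n(n-1)$ tied sets, each with two constant coordinates. By induction,

$$|S|\le n(n-1)K^{(n-3)/2}\le K^{(n-1)/2}.\qquad∎$$

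**Theorem 2.** *Let $n$ be even and $K\ge5$. If $|M^n(Y)|=K^{n/2}$, then $M^n(Y)=D$ after a permutation of the criteria.*

**Proof.** Put $S=M^n(Y)$. The estimates leading to $|S|\le K^{n/2}$ are now equalities, for every ordering of the criteria. Thus $P(x)=|S|$ and $|U_i(x)||V_i(x)|=K$ for all $x$ and $i$. The random point $X$ generated above is therefore uniform on $S$. Since $K>4$, condition (2) shows that one of $U_i(x),V_i(x)$ is $N_K$ and the other is a singleton.

Take two criteria $j\ne i$, and an ordering that begins with $j,i$. Tied vectors cannot differ in just one coordinate. So the first set $V$ is a singleton, and $X_j$ is uniform on $N_K$.

Given the value of $X_j$, the coordinate $X_i$ is either uniform on $N_K$ or constant. These possibilities cannot both occur. If they did, the second set $U$ would be $N_K$ at one point, and the second set $V$ would be $N_K$ at another. We could then choose four points as in Lemma 1, with $A=\{j\}$ and with $x_i=y_i=1$, $x'_i=2$, $y'_i=3$, which is impossible.

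It follows that any two coordinates of $X$ are either independent or related by a bijection. Divide the criteria into classes $C_1,\dots,C_r$ under the latter relation. For fixed $y\in S$, the variables

$$\xi_l=\sum_{i\in C_l}\operatorname{sign}(X_i-y_i),\qquad l\in N_r,$$

are pairwise independent and have sum zero. Their variances therefore sum to zero, so each is constant. Taking $X=y$ shows that $\xi_l=0$.

Consequently no class is a singleton, and $r\le n/2$. On the other hand, $K^{n/2}=|S|\le K^r$. So all classes are pairs, and $S$ is the product of its projections on them. The identity $\xi_l=0$, valid for all $X,y\in S$, says that the bijection within a pair reverses the order. It is therefore $s\mapsto K+1-s$. ∎

**Remark 1.** Lemma 1 remains true when the criteria have arbitrary positive voting weights. It also holds for any set $S$ whose pairwise Hamming distances are even, because $m(x,y)$ has the parity of the distance. The upper bounds $K^{n/2}$ and, for odd $n$, $2K^{(n-1)/2}$ hold in both settings.

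## 4 Necessary condition of majority efficiency

The sets $U_i,V_i$ depend on the unknown set $M^n(Y)$, so an algorithm cannot use them directly. We replace them by a relaxed condition that is cheap to test and still obeys a form of Lemma 1.

A *mixed vector* $p=(p_1,\dots,p_n)$ consists of $n$ probability distributions on $N_K$. We identify points of $G$ with tuples of point masses, and average mixed vectors componentwise. Set

$$m(p,q)=\sum_{i=1}^n\sum_{s,s'\in N_K}p_i(s)q_i(s')\operatorname{sign}(s-s'),\qquad h(p)=\min_{z\in Y}m(z,p).$$

The extended function $m$ is antisymmetric and affine in each argument, and $h$ is concave. Moreover, $m(z,p)=\sum_if_i(z_i)$ with the nondecreasing functions

$$f_i(s)=\sum_{s'}p_i(s')\operatorname{sign}(s-s').$$

So one monotone convolution computes $h(p)$ and a point at which it is attained.

Call $p$ *balanced* if

$$m(v,p)\le h(p)-h(v)+\tfrac14\quad\text{for every mixed vector }v.\tag{3}$$

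Every $y\in M^n(Y)$ is balanced, since $h(y)=0$ and $h(v)\le m(y,v)=-m(v,y)$.

**Lemma 2.** *Let $y\in M^n(Y)$ and $i\in N_n$. Let $p,q$ be balanced, with $p_j$ concentrated at $y_j$ for $j<i$, and $q_j$ concentrated at $y_j$ for $j>i$. Then $p_i$ and $q_i$ cannot be supported on two disjoint intervals that both avoid $y_i$.*

**Proof.** For any two balanced vectors $u,v$, applying (3) in both directions gives

$$|m(u,v)+h(u)-h(v)|\le\tfrac14.$$

The values of $h$ cancel around a triangle, so

$$|m(y,p)+m(p,q)+m(q,y)|\le\tfrac34.$$

Each coordinate $j\ne i$ contributes zero to this sum, because two of the three components there coincide. If the two intervals existed, coordinate $i$ would contribute three terms equal to $\pm1$. The sum would then be odd, a contradiction. ∎

A *box* is a product of $n$ intervals of $N_K$. A mixed vector is *supported on* a box if each component is supported on the corresponding interval. Put

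$$L=96n,\qquad T=24nL\lceil\log_2K\rceil.$$

Call a mixed vector *sparse* if each component is an average of $L$ point masses, not necessarily distinct. Angle brackets will denote the average over $t\in N_T$.

The next lemma is the usual multiplicative weights estimate (compare [16]). We implement it so that the running time is polynomial in $\log K$.

**Lemma 3.** *For every box $Q$ there is a deterministic procedure with $T$ rounds and running time polynomial in $n$ and $\log K$ that has the following property. In round $t$ it announces a sparse vector $p^t$ supported on $Q$. It then receives any point $a^t\in G$ and any sparse vector $u^t$. With*

$$g^t(v)=m(a^t,v)+m(v,u^t),$$

*every mixed vector $v$ supported on $Q$ satisfies*

$$\langle g^t(v)\rangle\le\langle g^t(p^t)\rangle+\tfrac18.\tag{4}$$

**Proof.** Let $Q=I_1\times\dots\times I_n$. The function $g^t(v)$ is the sum over $i$ of the expectations under $v_i$ of

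$$g_i^t(s)=\operatorname{sign}(a_i^t-s)+\sum_{s'}u_i^t(s')\operatorname{sign}(s-s').$$

Each $g_i^t$ has absolute value at most $2$ and total variation at most $4$. Define weights on $I_i$ by

$$w_i^1(s)=1,\qquad w_i^{t+1}(s)=w_i^t(s)\bigl(1+g_i^t(s)/L\bigr).$$

Let $F$ be the distribution function of the normalized weights $w_i^t$. For $j\in N_L$, take the least $s$ with $F(s)\ge j/L$. Let $p_i^t$ be the average of the point masses at these $L$ points. Its distribution function is $\lfloor LF\rfloor/L$, which is within $1/L$ of $F$.

Write $e_i^t$ for the expectation of $g_i^t$ under $p_i^t$. By summation by parts, it differs from the expectation under the normalized weights by at most $4/L$. Hence round $t$ multiplies the total weight by at most $\exp(e_i^t/L+4/L^2)$. The initial total weight is at most $K$.

Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain for every $s\in I_i$

$$\frac1L\sum_tg_i^t(s)-\frac{4T}{L^2}\le\ln w_i^{T+1}(s)\le\ln K+\frac1L\sum_te_i^t+\frac{4T}{L^2}.$$

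Multiply by $L/T$, average over $s$ according to $v_i$, and sum over $i$. This gives (4), since

$$\frac{nL\ln K}{T}+\frac{8n}{L}\le\frac1{24}+\frac1{12}=\frac18.$$

Each $g_i^t$ has $O(L)$ steps and takes values in $\frac1L\mathbb Z$. Thus $w_i^t$ has $O(TL)$ steps, and its values have $O(T\log L)$ bits. The required quantiles are found by scanning the steps and dividing within a step. All of this takes polynomial time. ∎

**Lemma 4.** *There is a deterministic test that accepts or rejects a given box $Q$, using $2T$ monotone convolutions and additional time polynomial in $n$ and $\log K$, such that:*

1. *if $Q$ meets $M^n(Y)$, then $Q$ is accepted;*
2. *if $Q$ is accepted, then some balanced vector is supported on $Q$.*

**Proof.** Run two copies of the procedure of Lemma 3. The first works on $Q$ and announces $p^t$. The second works on $G$ and announces $u^t$. With two convolutions, find $a^t,b^t\in Y$ such that

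$$m(a^t,p^t)=h(p^t),\qquad m(b^t,u^t)=h(u^t).$$

Give $(a^t,u^t)$ to the first copy and $(b^t,p^t)$ to the second. After $T$ rounds, accept exactly when

$$\sigma=\langle h(p^t)-h(u^t)+m(p^t,u^t)\rangle\ge-\tfrac18.$$

Suppose $y\in Q\cap M^n(Y)$. Then $m(a^t,y)\ge0$ and $m(y,u^t)\ge h(u^t)$. Inequality (4) for the first copy gives

$$\langle h(u^t)\rangle\le\langle m(a^t,y)+m(y,u^t)\rangle\le\langle h(p^t)+m(p^t,u^t)\rangle+\tfrac18.$$

So $Q$ is accepted.

Now suppose that $Q$ is accepted. Put $p=\langle p^t\rangle$, which is supported on $Q$. For any mixed vector $v$, inequality (4) for the second copy and the concavity of $h$ give

$$\begin{aligned}
h(v)+m(v,p)&\le\langle m(b^t,v)+m(v,p^t)\rangle\\
&\le\langle h(u^t)+m(u^t,p^t)\rangle+\tfrac18\\
&=\langle h(p^t)\rangle-\sigma+\tfrac18\ \le\ h(p)+\tfrac14.
\end{aligned}$$

Thus $p$ is balanced. ∎

## 5 Solvability by convolutions of transformed criteria

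**Theorem 3.** *For $K\ge4$ there is a deterministic algorithm that lists $M^n(Y)$, for every nonempty $Y\subseteq N_K^n$, using*

$$O\bigl(K^{\lfloor n/2\rfloor}n^3\log^2K\bigr)$$

*monotone convolutions. Apart from the work of the solver, it takes time $K^{\lfloor n/2\rfloor}\operatorname{poly}(n,\log K)$ and working space $\operatorname{poly}(n,\log K)$.*

**Proof.** *Checking a point.* A point $y\in G$ belongs to $M^n(Y)$ if and only if

$$h(y)\ge0\quad\text{and}\quad\min_{z\in Y}|\{i:z_i>y_i\}|=0.\tag{5}$$

Necessity is clear. Conversely, the second condition provides $z\in Y$ with $z\le y$. The first then forces $z=y$ and says that nothing in $Y$ beats $y$. Two monotone convolutions decide (5).

*Splitting intervals.* We fix a tree of intervals with root $N_K$.

- If $K\le8$, split $N_K$ directly into single points, and put $\theta=2$.
- If $K\ge9$, split every interval with at least two points into two intervals whose sizes differ by at most one, and put $\theta=3$. Each part then has at least a third of the size of its parent.

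In both cases $\theta^2\le K$, the depth is at most $\lceil\log_2K\rceil$, and each interval has at most eight children.

*The two searches.* Put $B=3K^{\lfloor n/2\rfloor}$. The *forward search* starts from the box $G$ with weight $1$. It treats a weighted box as follows.

1. If the weight is less than $1/B$, discard the box.
2. Otherwise, if the box is a single point, check (5) and report the point if it passes.
3. Otherwise, split the first interval of the box that is not a single point. Apply Lemma 4 to each resulting box. Divide the weight among the accepted boxes in proportion to their sizes, and treat these boxes recursively.

The *backward search* is the same, except that step 3 splits the last such interval. The algorithm runs both searches.

*Cost.* The weights at any one depth of the recursion sum to at most $1$. So at most $B$ boxes at that depth survive step 1. The depth is at most $n\lceil\log_2K\rceil$, and each surviving box needs at most eight tests. Since $T=O(n^2\log K)$, the bounds on calls and time follow. Depth-first traversal needs polynomial space.

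*Completeness.* By (5), only points of $M^n(Y)$ are reported. Fix $y\in M^n(Y)$. Every box containing $y$ is accepted. Ignore step 1 for the moment, and follow the path from $G$ to $\{y\}$ in each search.

Let $\alpha_i$ be the factor by which the forward weight changes while coordinate $i$ is being split. Define $\alpha'_i$ in the same way for the backward search. Each split multiplies the weight by a factor between the child-to-parent size ratio and $1$. These ratios telescope, so

$$1/K\le\alpha_i\le1,\qquad 1/K\le\alpha'_i\le1.$$

Consider the intervals of the tree that avoid $y_i$ but whose parent contains $y_i$. They are pairwise disjoint. Call such an interval $I$ a *forward alternative* if the test accepts

$$\{y_1\}\times\dots\times\{y_{i-1}\}\times I\times N_K^{n-i}.$$

Call it a *backward alternative* if the test accepts

$$N_K^{i-1}\times I\times\{y_{i+1}\}\times\dots\times\{y_n\}.$$

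By Lemmas 4 and 2, every forward alternative equals every backward alternative. So each coordinate falls into one of three cases:

- there is no backward alternative, and $\alpha'_i=1$;
- there is no forward alternative, and $\alpha_i=1$;
- there is exactly one alternative of each kind, and $\alpha_i,\alpha'_i\ge1/\theta$.

Assign each coordinate to one case that applies, and let $r,s,c$ be the three counts. The final forward weight is at least $K^{-r}\theta^{-c}$, and the final backward weight is at least $K^{-s}\theta^{-c}$. Since $r+s+c=n$ and $\theta^2\le K$,

$$K^{\min(r,s)}\theta^c\le K^{\lfloor(n-c)/2\rfloor}\cdot\theta K^{\lfloor c/2\rfloor}\le B.$$

Thus one of the two final weights is at least $1/B$. Weights never increase along a path, so that search never discards a box containing $y$, and it reports $y$.

To avoid repetitions without storing the output, recompute the forward weight of each point found by the backward search. Report the point only if that weight is below $1/B$. This costs $O(n\log K)$ tests per point and does not change the bounds. ∎

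**Example 1.** Suppose that each of the $n$ vertices of a graph ranks its neighbours in at most $K-1$ indifference classes, and gives rank $K$ to being unmatched. Let $Y$ be the set of rank vectors of matchings. Then $M^n(Y)$ consists of the rank vectors of popular matchings, and each convolution is a minimum weight matching problem. Theorem 3 lists these vectors in time $K^{\lfloor n/2\rfloor}\operatorname{poly}(n,\log K)$. With at most three classes per vertex, the time is $2^n\operatorname{poly}(n)$.

For a fixed number of criteria, a single exponential transformation of the kind used in [3] is enough, and only the weights need to vary.

**Corollary 1.** *Fix $n$ and put $\beta=n+1$. For $K\ge4$, the set $M^n(Y)$ can be found by solving $O(K^{\lfloor n/2\rfloor}\log^2K)$ problems*

$$\sum_{i=1}^n\lambda_i\beta^{y_i}\to\min_{y\in Y}$$

*with positive weights $\lambda_i$. The implied constant depends on $n$.*

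**Proof.** For $b\in G$, take $\lambda_i=\beta^{-b_i}$. The objective is at most $n$ when $y\le b$, and exceeds $n$ otherwise. Hence the solver returns a point $y\le b$ whenever $Y$ contains one.

Each objective $F=\sum_if_i$ used in Theorem 3 is nondecreasing, and each $f_i$ is constant on the parts of a partition of $N_K$ into at most $2L+1$ intervals. So $G$ splits into at most $(2L+1)^n$ boxes on which $F$ is constant. Call the solver with $b$ equal to the upper corner of each box.

Let $z$ minimize $F$ on $Y$. The call for the box containing $z$ returns some $y\le b$, and $F(y)\le F(b)=F(z)$. Therefore the best of the returned points minimizes $F$. Each monotone convolution is thus replaced by at most $(192n+1)^n$ calls. ∎

For integer criteria, Theorem 6 of [3] makes every majority efficient solution a minimizer already with $\beta=2$. That base cannot in general be used to determine the set $M^n(Y)$, however many calls are allowed.

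**Example 2.** Let $n=5$, and let $Y$ consist of $y=(4,4,4,4,4)$ and

$$(4,1,1,5,5),\qquad(1,4,1,5,5),\qquad(1,1,4,5,5).$$

The point $y$ ties with the other three, so $y\in M^5(Y)$. The point $z=(3,3,3,5,5)$ beats $y$, so $y\notin M^5(Y\cup\{z\})$.

After the transformation $s\mapsto2^s$, the three displayed points have average $(\frac{20}3,\frac{20}3,\frac{20}3,32,32)$, while $z$ becomes $(8,8,8,32,32)$. So $z$ minimizes no convolution with positive weights. All such convolutions have the same minimizers on $Y$ and on $Y\cup\{z\}$.

## 6 Lower bounds

We now allow the algorithm to submit any function $F:G\to\mathbf R$. The solver returns the lexicographically first minimizer of $F$ on $Y$.

**Theorem 4.** *Let $K\ge4$ and $k=\lfloor n/2\rfloor$. In the worst case, a deterministic algorithm needs*

1. *at least $K^k$ calls to list $M^n(Y)$;*
2. *at least $(K-1)^{k-1}/n$ calls to decide whether $M^n(Y)$ is empty, provided $n\ge6$.*

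*A randomized algorithm that is correct with probability at least $2/3$ on every input needs at least a third of these numbers in the worst case.*

**Proof.** Call $z\in Y$ *critical* if the correct answers for $Y$ and $Y\setminus\{z\}$ differ. If a run on $Y$ never receives $z$ from the solver, the run on $Y\setminus\{z\}$ is identical. So a deterministic algorithm must receive every critical point.

Suppose there are $R$ critical points and a randomized algorithm makes at most $q$ calls. Some critical point is received with probability at most $q/R$. The output distributions on the two corresponding inputs then differ by at most $q/R$ in total variation, which forces $q/R\ge1/3$.

It remains to exhibit sets with many critical points. For the first claim take $Y=D$. All its $K^k$ points are critical.

For the second claim, let

$$E=\{s\in\{2,\dots,K\}^k:\ s_1\text{ is even},\ s_2+\dots+s_k=\rho\},$$

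where $\rho$ is chosen to make $E$ as large as possible. The sum has at most $(k-1)(K-1)$ possible values, so

$$|E|\ge\Bigl\lfloor\frac K2\Bigr\rfloor\frac{(K-1)^{k-2}}{k-1}\ge\frac{(K-1)^{k-1}}n.$$

For $s\in E$ define two vectors, each written as $k$ pairs of coordinates:

$$y(s)=\bigl((s_1,K+1-s_1),\,(s_2,K+1-s_2),\dots,(s_k,K+1-s_k)\bigr),$$
$$z(s)=\bigl((s_1-1,K+1-s_1),\,(s_2-1,K),\dots,(s_k-1,K)\bigr).$$

If $n$ is odd, append the coordinate $1$ to both. Let $Y$ consist of all these vectors. The vectors $y(s)$ lie in $D$, so they tie with one another.

Consider $m(y(s),z(t))$. Since $s_1$ and $t_1$ are even, the first pair contributes $1$ if $s_1=t_1$, and $0$ otherwise. A pair $j\ge2$ contributes $\operatorname{sign}(s_j-t_j+1)-1$. This is $0$ if $s_j\ge t_j$, and at most $-1$ otherwise. The sums $s_2+\dots+s_k$ and $t_2+\dots+t_k$ are equal, so $z(t)$ beats $y(s)$ exactly when $s=t$.

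Since $K\ge4$ and $k\ge3$, for every $t\in E$ there is an $s\in E$ with $s_1\ne t_1$ and $(s_2,\dots,s_k)\ne(t_2,\dots,t_k)$. The same calculation shows that this $y(s)$ beats $z(t)$. Consequently

$$M^n(Y)=\emptyset,\qquad M^n(Y\setminus\{z(t)\})=\{y(t)\}\quad\text{for every }t\in E.$$

All $|E|$ points $z(t)$ are critical. ∎

Theorems 3 and 4 determine the number of scalar problems needed to list the majority efficient set up to a factor $O(n^3\log^2K)$. Two questions remain unsettled here. One is whether $a(n,K)=K^{(n-1)/2}$ for odd $n$ and all $K\ge4$. The other concerns deciding emptiness alone, where for fixed $n\ge6$ our upper and lower bounds differ by one power of $K$, apart from logarithms.
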